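# Periodic Modulation of the $Q$-Filter Time Constant Approaches the Known-Plant Limit of Nominal-Response Recovery for SISO Plant Families Separated at High Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a single-input/single-output (SISO) disturbance observer (DOB) can recover the nominal reference response over a compact plant family that may contain non-minimum-phase members. The nominal model is minimum phase, and all plants share its relative degree. An explicit Nevanlinna–Pick level bounds from below the induced $L_2$ recovery error of every causal finite-gain stabilizing $Q$-filter, including nonlinear filters designed for the true plant. Under a separation condition on finitely many Markov parameters, one conventional DOB with a smooth periodic time constant comes arbitrarily close to this level at all plants simultaneously. Its shape can be chosen arbitrarily close in $H_\infty$ to any prescribed shape satisfying the usual fast-stability condition. Separation holds for one-parameter affine families that contain the nominal model and have known high-frequency gain. It can be enforced for all the families considered by an arbitrarily fast reference prefilter. The number of Markov parameters in the condition is sharp. In the case study of Kim and Chen (2026), the infimum is approximately 0.075675, compared with 2.29975 for the best constant time constant. The construction does not bound filter order, control effort, or noise amplification.

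## 1. Introduction

A disturbance observer is added to an existing feedback loop so that an uncertain plant responds like its nominal model (Chen et al., 2016). For minimum-phase plants, a suitable filter $Q(s)=\overline Q(\tau s)$ achieves this as the time constant $\tau$ tends to zero (Shim and Jo, 2009). Right-half-plane zeros make that limit unstable.

Kim and Chen (2026) address families with non-minimum-phase (NMP) members by optimizing $\tau$ globally for a prescribed shape $\overline Q$. Their criterion is the worst-case weighted gain from the reference to the deviation from the nominal output. Their result leaves open how much of the optimal error is unavoidable. The error could come from the plant zeros, from the need to serve many plants with one filter, or from the restriction to a constant $\tau$.

Let $\Gamma(\mathcal Q,\theta)$ denote this gain for a causal filter $\mathcal Q$ and a plant parameter $\theta\in\Theta$. The present work compares

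$$
\inf_{\mathcal Q}\sup_{\theta\in\Theta}\Gamma(\mathcal Q,\theta)
\qquad\text{with}\qquad
\sup_{\theta\in\Theta}\inf_{\mathcal Q}\Gamma(\mathcal Q,\theta).
$$

The second quantity allows a separate design for each plant. Under Assumptions 1 and 2 below, the two are equal. Their common value is approached by the conventional filter with a periodic time constant,

$$
\tau(t)\dot\xi=A_Q\xi+B_Qw,\qquad \widehat d=C_Q\xi. \tag{1}
$$

Here $(A_Q,B_Q,C_Q)$ is a minimal realization of a fixed shape, $w$ is the DOB residual, and $\widehat d$ is the disturbance estimate.

For a known plant, interpolation determines optimal sensitivity (Zames and Francis, 1983), and nonlinear time-varying feedback does not improve it (Khargonekar and Poolla, 1986). Periodic feedback can improve tolerance of parametric uncertainty (Khargonekar et al., 1985). The closest performance results are due to Miller and coauthors. Miller and Chen (2002) obtain near-optimal $H_\infty$ performance for finitely many plants under a relative-degree condition, and Ranganathan (2015) treats a decentralized counterpart. Compact families have been treated for the linear-quadratic cost (Luo and Miller, 2002; Miller, 2006) and for model-reference control of minimum-phase plants (Miller, 2003). These works use purpose-built sampled-data controllers. The problem here combines an induced norm, a continuum of possibly NMP plants, and a controller whose only time-varying quantity is the positive scalar in (1).

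The contributions, all under Assumption 1, are the following.

1. A Nevanlinna–Pick level $\gamma(\theta)$ is shown to be the exact recovery limit for a known plant. Right-half-plane zeros of the plant-model mismatch enter this level alongside the plant zeros.
2. Under the separation condition in Assumption 2, every continuous performance profile strictly above $\gamma$ is achieved by one filter (1). Its shape is an arbitrarily small $H_\infty$ perturbation of the prescribed one.
3. A fast reference prefilter enforces separation. Without a prefilter, the conclusion can fail for all causal filters if separation requires one additional Markov parameter.
4. The limit is evaluated in closed form for the case study of Kim and Chen (2026). A second family is covered by the theorem although no time-invariant filter stabilizes it.

Probing the plant to evaluate a polynomial in its Markov parameters is Miller's idea, and Lemma 3 adapts it to the present induced norm. The new step is to encode the resulting periodic law in the step response of a fixed filter, from which the modulated time constant reads it out.

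## 2. DOB model and recovery objective

### 2.1 Plant family and DOB equations

Let $\Theta\subset\mathbb R^p$ be compact. Write $P=N/D$, $P_{\rm n}=N_{\rm n}/D_{\rm n}$, $C=N_C/D_C$, and $W=N_W/D_W$ for the plant, nominal model, controller, and weight. All fractions are real and coprime, and only $N$ and $D$ depend on $\theta$. The loop is

$$
y=Pu,\qquad u=C(Fr-y)-\widehat d,\qquad w=P_{\rm n}^{-1}y-u,\qquad \widehat d=\mathcal Qw.
$$

The optional prefilter is $F=(1+\lambda_Fs)^{-n_F}$, with $\lambda_F>0$ and $n_F\ge0$. The setting of Kim and Chen (2026) has $F=1$. Define

$$
\chi=DD_C+NN_C,\qquad \chi_{\rm n}=D_{\rm n}D_C+N_{\rm n}N_C,\qquad \Delta_P=ND_{\rm n}-N_{\rm n}D,
$$

$$
T_{\rm n}=\frac{N_{\rm n}N_C}{\chi_{\rm n}},\qquad T=WT_{\rm n}F,\qquad V=\frac{WN_{\rm n}D_C}{\chi_{\rm n}}.
$$

The weighted recovery error is $z=W(y-T_{\rm n}Fr)$. Elimination of $u$ and $y$ gives

$$
N_{\rm n}\chi\,w+D_C\Delta_P\,\widehat d=N_C\Delta_PF\,r,\qquad z=V(w-\widehat d), \tag{2}
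$$

and direct expansion gives

$$
N_{\rm n}\chi+D_C\Delta_P=N\chi_{\rm n}. \tag{3}
$$

Thus $w=G(CFr-\widehat d)$, where $G:=D_C\Delta_P/(N_{\rm n}\chi)$. Under (A2) below, $G$ is proper, with expansion

$$
G(s,\theta)=\sum_{j\ge0}g_j(\theta)s^{-j}.
$$

The number $1+g_0=\lim_{s\to\infty}P/P_{\rm n}$ is nonzero. Set $J:=g_0(\Theta)$. The high-frequency gain is called *known* when $J=\{0\}$.

A *shape* is a stable real-rational function $\overline Q$ such that $\overline Q(0)=1$ and $\overline QP_{\rm n}^{-1}$ is proper. It is *fast-stable* if $1+g\overline Q$ has no closed-right-half-plane zero for any $g\in J$.

**Assumption 1 (Standing conditions).**

- **(A1)** $P_{\rm n}$ is strictly proper, and $N_{\rm n}$ and $\chi_{\rm n}$ are Hurwitz. Both $C$ and $W$ are proper and nonzero, and $W$ is stable.
- **(A2)** $N$ and $D$ have fixed degrees and coefficients continuous in $\theta$. Every plant has the relative degree of $P_{\rm n}$. Distinct parameters give distinct plants, and some plant differs from $P_{\rm n}$.
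- **(A3)** For every $\theta$, the polynomials $N$ and $sD_C$ have no common closed-right-half-plane zero.
- **(A4)** A fast-stable shape $\overline Q_0$ is prescribed.

Affine dependence on $\theta$ is not required. Condition (A3) is necessary for stability with any constant time constant. Every shape is fast-stable when the high-frequency gain is known. More generally, let $\nu$ be the relative degree of $P_{\rm n}$. If $1+g_0>0$ on $\Theta$, then $c/(s(1+s)^{\nu-1}+c)$ is a fast-stable shape for small $c>0$.

At every closed-right-half-plane zero of $N$,

$$
sD_C\Delta_P=-sD_CN_{\rm n}D\ne0. \tag{4}
$$

By (3) and (4), all common zeros of $N_{\rm n}\chi$ and $D_C\Delta_P$ are stable. The physical system from $\widehat d$ to $w$ has characteristic polynomial $N_{\rm n}\chi$, so it is stabilizable and detectable. By the Kalman decomposition, exponential stability with a linear periodic filter can be checked in any realization having these two properties.

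For smooth $\tau$, the filter (1) needs no differentiation of $y$. Successive substitutions $\xi\mapsto\xi-\beta_k(t)y^{(k)}$, $k=\nu-1,\ldots,0$, remove the derivatives from its state equation. Each $\beta_k(t)$ lies in the span of $B_Q,\ldots,A_Q^{\nu-1-k}B_Q$. Hence $C_Q\beta_k=0$ for $k\ge1$, and no derivative appears in the output.

### 2.2 Admissible filters and recovery gain

Let $\|\cdot\|$ denote the $L_2$ norm and $\|\cdot\|_t$ its restriction to $[0,t]$. Fix a Hurwitz polynomial $\psi$ of the same degree as $N_{\rm n}\chi$. A causal map $\mathcal Q$, possibly nonlinear and time-varying, is *admissible for $\theta$* if, for every locally square-integrable $\eta$, the equations

$$
\frac{N_{\rm n}\chi}{\psi}w+\frac{D_C\Delta_P}{\psi}\widehat d=\eta,\qquad \widehat d=\mathcal Qw
$$

have a unique solution on each interval $[0,t]$, and

$$
\|(w,\widehat d)\|_t\le c_\theta\|\eta\|_t \tag{5}
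$$

for a constant $c_\theta$. This is finite-gain internal stability in coprime-factor form. The reference enters through $\eta=(N_C\Delta_PF/\psi)r$.

For an admissible filter and zero initial conditions, define

$$
\Gamma(\mathcal Q,\theta):=\sup_{0\ne r\in L_2}\frac{\|z\|}{\|r\|}.
$$

Exponentially stabilizing time-invariant filters, and exponentially stabilizing filters (1) with smooth positive periodic $\tau$, are admissible. For constant $\tau$ and $F=1$, $\Gamma$ is the $H_\infty$ norm used by Kim and Chen (2026).

## 3. The known-plant recovery level

### 3.1 Interpolation lower bound

For a nonzero real polynomial $f$, let $\mathcal B_f$ be the product of $(s-s_i)/(s+\overline{s_i})$ over its open-right-half-plane zeros, with multiplicity. If $\Delta_P\not\equiv0$, put

$$
\mathcal A:=\mathcal B_{D_C\Delta_P},\qquad \mathcal B:=\mathcal B_N,\qquad T_{\rm i}:=\mathcal B_{N_WN_C},\qquad T_{\rm o}:=T/T_{\rm i}.
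$$

By (4), $\mathcal A$ and $\mathcal B$ have no common zero. Define

$$
\gamma_0(\theta):=\min\{\|\Phi\|_\infty:\Phi\in H_\infty,\ T_{\rm o}+\mathcal A\Phi\in\mathcal BH_\infty\}, \tag{6}
$$

$$
\gamma(\theta):=\max\Big(\{\gamma_0(\theta)\}\cup\{|T(\mathrm j\omega)|:N(\mathrm j\omega,\theta)=0\}\Big).
$$

Set $\gamma(\theta)=0$ if $\Delta_P\equiv0$. When the zeros $s_i$ of $\mathcal B$ are simple, $\gamma_0$ is the least $c\ge0$ such that

$$
\left[\frac{c^2-t_i\overline{t_k}}{s_i+\overline{s_k}}\right]_{i,k}\succeq0,\qquad t_i:=\frac{T_{\rm o}(s_i)}{\mathcal A(s_i)}. \tag{7}
$$

The following form of the theorem of Sarason (1967) covers multiple zeros. Let $\Phi_0$ be feasible in (6), and let $\Pi_{\mathcal K}$ be the orthogonal projection onto $\mathcal K=H_2\ominus\mathcal BH_2$. Then $\gamma_0$ is the norm of $f\mapsto\Pi_{\mathcal K}(\Phi_0f)$ on $\mathcal K$. The minimum in (6) is attained by a real-rational function $\Phi_\star$ of degree at most $\deg N$.

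**Theorem 1 (Lower bound for all causal filters).** *Under Assumption 1, every filter admissible for $\theta$ satisfies $\Gamma(\mathcal Q,\theta)\ge\gamma(\theta)$.*

*Proof.* Assume $\Delta_P\not\equiv0$, and identify signals with their Fourier transforms. With $e=w-\widehat d$, equations (2) and (3) give

$$
N\chi_{\rm n}w=\Delta_P(N_CFr+D_Ce). \tag{8}
$$

Suppose $\mathcal K\ne\{0\}$. Choose a unit vector $f\in\mathcal K$ with $\|\Pi_{\mathcal K}(\Phi_\star f)\|=\gamma_0$. The operator commutes with conjugation, so $f$ can be taken to represent a real signal. Put

$$
r=f/(\mathcal B_{\Delta_P}\mathcal B_{N_C})\in L_2(\mathbb R).
$$

Then $\|r\|=1$, and $\eta=(N_C\Delta_PF/\psi)r$ vanishes for $t<0$.

Truncate $r$ to $[-k,\infty)$, delay it by $k$, apply it to the loop, and shift the response back by $k$. The resulting signals $\eta_k$ converge to $\eta$ in $L_2(\mathbb R)$. By (5), the responses $(w_k,\widehat d_k)$ are bounded in $L_2(\mathbb R)$ and tend to zero on $t<0$. A weak limit point therefore satisfies $w,e\in H_2$, equation (8), and $\|Ve\|\le\Gamma$.

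The function $\widetilde z=Ve/\mathcal B_{N_WD_C}$ belongs to $H_2$ and has norm at most $\Gamma$. Multiplying (8) by $WN_{\rm n}\mathcal B_{\Delta_P}/(\mathcal B_{N_W}\chi_{\rm n}\Delta_P)$ yields

$$
T_{\rm o}f+\mathcal A\widetilde z=\frac{W}{\mathcal B_{N_W}}\,\frac{\mathcal B_{\Delta_P}}{\Delta_P}\,N_{\rm n}Nw.
$$

The right side is holomorphic in the open right half-plane and vanishes at the zeros of $\mathcal B$, with multiplicity. Hence the left side lies in $\mathcal BH_2$. Since $\mathcal A$ and $\mathcal B$ have no common zero, $\widetilde z-\Phi_\star f\in\mathcal BH_2$. Thus $\Gamma\ge\|\widetilde z\|\ge\gamma_0$.

Finally, let $N(\mathrm j\omega_0)=0$. For any reference, (8) gives

$$
Tr+z=(WN_{\rm n}N/\Delta_P)\,w.
$$

By (4), the multiplier on the right is continuous and zero at $\pm\omega_0$. Use the references $e^{-t/k}\cos\omega_0t$, normalized in $L_2$. Their spectra concentrate at $\pm\omega_0$, and $\|w\|$ stays bounded by (5). Take norms over a neighborhood of $\pm\omega_0$, let $k\to\infty$, and then shrink the neighborhood. This gives $\Gamma\ge|T(\mathrm j\omega_0)|$. ∎

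### 3.2 Parameter-scheduled filters

Consider $Q=Y/(sX+Y)$, where $X,Y$ are real polynomials, $X$ is monic, and $\deg Y\le\deg X$. This auxiliary filter need not be stable. Put $a=sN_{\rm n}\chi$ and $b=N\chi_{\rm n}$, so that $\deg a=\deg b+1$. By (2) and (3), the characteristic polynomial and recovery channel are

$$
\delta=aX+bY,\qquad Z=T\,\frac{sD_C\Delta_PX}{\delta}. \tag{9}
$$

The second formula is the recovery-error factorization of Kim and Chen (2026).

**Lemma 1 (Design for a known plant).** *Under Assumption 1, for every $\theta$ and $c>\gamma(\theta)$, some such pair $(X,Y)$ makes $\delta$ Hurwitz and $\|Z\|_\infty<c$.*

*Proof.* The argument is scalar model matching with boundary zeros (Vidyasagar, 1985). Let $\psi_1$ be Hurwitz with the degree and leading coefficient of $a$. By (3) and (4), the equation $(a/\psi_1)x+(b/\psi_1)y=1$ has a stable proper real-rational solution $(x_0,y_0)$. For every stable proper real-rational $\Psi$, another solution is

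$$
(x,y)=(x_0+b\Psi/\psi_1,\ y_0-a\Psi/\psi_1).
$$

Since $x(\infty)=1$, clearing a common monic denominator gives an allowed pair $(X,Y)$ with $\delta$ Hurwitz. Its recovery channel is

$$
Z=Z_0+U\Psi,\qquad Z_0=T\frac{sD_C\Delta_P}{\psi_1}x_0,\qquad U=T\frac{sD_C\Delta_P}{\psi_1}\frac b{\psi_1}.
$$

If $\Delta_P\equiv0$, this finishes the proof. Otherwise, (3) gives

$$
Z_0+T=T\,(b/\psi_1)(y_0+sx_0). \tag{10}
$$

Hence $Z_0/(T_{\rm i}\mathcal A)$ is feasible in (6). Put $Z_1=T_{\rm i}\mathcal A\Phi_\star$. Then $\|Z_1\|_\infty=\gamma_0$, and $Z_1-Z_0$ is divisible by the inner factor $T_{\rm i}\mathcal A\mathcal B$ of $U$.

Let $E$ be the finite set of zeros of $U$ on the extended imaginary axis. At each point of $E$, either $Z_0=0$, or $N=0$ and $Z_0=-T$ by (10). Thus $|Z_0|\le\gamma$ on $E$.

Normalize the outer factor $U_{\rm o}$ of $U$ to have norm one and be positive on the positive real axis. The power $U_{\rm o}^{\lambda}$ has modulus at most one and argument $O(\lambda)$. As $\lambda\downarrow0$, it tends to one uniformly outside every neighborhood of $E$. Therefore

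$$
\limsup_{\lambda\downarrow0}\|Z_0+U_{\rm o}^\lambda(Z_1-Z_0)\|_\infty\le\gamma.
$$

By the Beurling–Rudin theorem, the closed ideal generated by an outer function in the disc algebra consists of all functions vanishing at its boundary zeros (Hoffman, 1962, Chapter 6). Hence $U_{\rm o}^\lambda$ is a uniform limit of functions $U_{\rm o}\Psi_k$. Polynomial approximation in the disc and symmetrization make $\Psi_k$ stable, proper, and real-rational. Each $U_{\rm o}\Psi_k(Z_1-Z_0)$ then has the required form $U\Psi$. ∎

A fixed pair $(X,Y)$ retains stability and a strict norm bound for nearby $\theta$. Theorem 1 and Lemma 1 therefore show that $\gamma$ is upper semicontinuous. In particular,

$$
\gamma^\star:=\max_{\theta\in\Theta}\gamma(\theta)
$$

exists. A *profile* will mean a continuous function $\overline\gamma$ with $\overline\gamma>\gamma$ on $\Theta$. Let $e_1$ be the first coordinate vector, and put $E_g=I+ge_1e_1^{\mathsf T}$.

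**Lemma 2 (Continuous scheduling).** *Under Assumption 1, for every profile there is a continuous square matrix function $M$ on $\Theta$ such that*

$$
\dot x_c=M(\theta)(x_c-e_1w),\qquad \widehat d=e_1^{\mathsf T}x_c \tag{11}
$$

*stabilizes plant $\theta$ with recovery gain below $\overline\gamma(\theta)$. If $G(\cdot,\theta)$ is a constant $g$, then $M(\theta)E_g$ is Hurwitz.*

*Proof.* The filters are blended in the Youla parametrization, a standard device in gain scheduling. Cover $\Theta$ by finitely many relatively open sets on each of which one pair $(X_i,Y_i)$ meets the specification. Let $\vartheta_i$ be a subordinate partition of unity, and let $\delta_i,Z_i$ be given by (9).

Let $\alpha_i(\theta)$ be the largest real part of a root of $\delta_i$. Choose $c>0$ so small that $\lambda_i=\max\{0,\alpha_i+c\}$ vanishes on the support of $\vartheta_i$ for every $i$. Then $\widetilde\delta_i(s)=\delta_i(s+\lambda_i)$ is continuous in $\theta$ and Hurwitz on all of $\Theta$. Set

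$$
(X,Y)=\sum_i\vartheta_i\,(X_i,Y_i)\prod_{k\ne i}\widetilde\delta_k.
$$

Then $\delta=\prod_k\widetilde\delta_k$ and $Z=\sum_i\vartheta_iZ_i$, so the specification holds everywhere. The polynomials $X_i\prod_{k\ne i}\widetilde\delta_k$ share their degree and leading coefficient. Thus $X$ has fixed degree and can be normalized to be monic.

Realize $Y/X$ in companion form, and use $s\widehat d=(Y/X)(w-\widehat d)$ with $\widehat d$ as the first state. This gives (11). The matrix $ME_g$ has characteristic polynomial $sX+(1+g)Y$. If $G\equiv g$, then $\delta=N_{\rm n}\chi\,(sX+(1+g)Y)$, which proves the last claim. ∎

## 4. Approaching the level with a periodic time constant

The construction has three parts. A sampled law evaluates (11) by probing the plant. A small perturbation of $\overline Q_0$ stores the coefficients of that law. A periodic time constant then reads out the stored coefficients.

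### 4.1 High-frequency separation

Let $\kappa$ be the least index for which $g_\kappa$ is not identically zero on $\Theta$. Let $\rho_r$ and $\rho_z\ge1$ be the relative degrees of $CF$ and $V$. Then $T=VCF$ has relative degree $\rho=\rho_r+\rho_z$. Define

$$
m:=\kappa+\rho-1,\qquad \mu(\theta):=(g_0(\theta),\ldots,g_m(\theta)).
$$

**Assumption 2 (Separation).**

- **(S1)** $\mu$ is injective on $\Theta$.
- **(S2)** If $g_1(\theta)=\cdots=g_m(\theta)=0$, then $G(\cdot,\theta)$ is constant.
- **(S3)** $\kappa+\rho_r\ge1$.

**Proposition 1 (Two sufficient conditions).** *Under Assumption 1, Assumption 2 holds in either of the following cases.*

1. *The polynomials $N,D$ are affine in one parameter, the family contains $P_{\rm n}$, and the high-frequency gain is known.*
2. *The prefilter order satisfies $n_F\ge2\deg(N_{\rm n}\chi)$.*

*Proof.* In the first case, $\kappa\ge1$ and $\Delta_P=(\theta-\theta_{\rm n})\Delta_1(s)$, where $\theta_{\rm n}$ gives the nominal plant. Thus $g_\kappa=c(\theta-\theta_{\rm n})/l(\theta)$, where $c\ne0$ and $l$ is the leading coefficient of $D$. Since $l$ is affine and $l(\theta_{\rm n})\ne0$, this function is injective. It vanishes only where $G\equiv0$.

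In the second case, put $n=\deg(N_{\rm n}\chi)$. Then $m\ge2n$ and $\rho_r\ge1$. By (3), $1+G=(\chi_{\rm n}/(N_{\rm n}D_C))\,P/(1+PC)$, so distinct plants give distinct functions $G$. Their difference has relative degree at most $2n$, and a nonzero $G-g_0$ has relative degree at most $n$. This proves (S1) and (S2). ∎

### 4.2 Evaluation of the scheduled filter by probing

Put $v=w+g_0\widehat d$. By (S3), equation (2) has a realization

$$
\dot x=Ax+B_1r+B_2\widehat d,\qquad z=C_1x,\qquad v=C_2x, \tag{12}
$$

continuous in $\theta$. It is obtained from the observer form with denominator $N_{\rm n}\chi$ and stable realizations of $F$ and $V$. It is stabilizable from $\widehat d$ and detectable from $v$.

The transfer function from $\widehat d$ to $v$ is $-(G-g_0)$. The channel from $r$ to $v$ has relative degree at least $\kappa+\rho_r$. The channel from $\widehat d$ to $z$ has relative degree at least $\rho_z$.

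**Lemma 3 (Sampled emulation).** *Under Assumptions 1 and 2, for every profile there are $h>0$, an integer $K\ge1$, and a finite-dimensional $K$-periodic law*

$$
\widehat d(t)=\sum_{n\ge0}k_{i,n}(g)\,v((i-n)h),\qquad ih\le t<(i+1)h, \tag{13}
$$

*depending continuously on $g\in J$, with the following properties.*

1. *For every $\theta$, the law with $g=g_0(\theta)$ exponentially stabilizes (12), with gain from $r$ to $z$ below $\overline\gamma(\theta)$.*
2. *The kernel decays exponentially in $n$, uniformly in $i$ and $g$, and $\sum_nk_{i,n}(g)=1/(1+g)$.*

*Proof.* **Step 1: polynomial scheduling.** By (S1) and compactness, the matrix in Lemma 2 is a continuous function of $\mu$. By (S2), $M(g,0)E_g$ is Hurwitz on the closed set $J_0=\{g:(g,0)\in\mu(\Theta)\}$. Extend this product continuously to $J$. Then subtract a continuous multiple of $I$, vanishing on $J_0$, to make it Hurwitz throughout $J$.

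Since $E_g$ is invertible, this extends $M$ continuously to $\mu(\Theta)\cup(J\times\{0\})$. Replace $M$ by a close polynomial approximation on this compact set. Stability, the strict gain bounds, and the Hurwitz property of $M(g,0)E_g$ persist. The scheduled filter now reads

$$
\dot x_c=M(\mu)(E_gx_c-e_1v). \tag{14}
$$

**Step 2: definition of the law.** Divide time into frames of $K$ steps. At the start $t_0$ of a frame, store $E_gx_c-e_1v(t_0)$. The right side of (14) can be computed from this vector by a fixed finite sequence of operations. Each is either a linear combination with coefficients polynomial in $g$, or a multiplication of a stored number by one of $g_1,\ldots,g_m$. Assign consecutive disjoint slots of $m+\rho_z$ steps to the multiplications, and fix $K$ large enough to contain them.

Choose a function $\pi$ on $[0,m+\rho_z)$, constant on unit intervals, such that

$$
\pi=1\ \text{on }[0,m),\qquad \int\pi(t)t^l\,dt=0\quad(0\le l<\rho_z).
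$$

The last $\rho_z$ values solve a nonsingular linear system, because a polynomial of degree below $\rho_z$ with zero mean on $\rho_z$ disjoint intervals must vanish.

Put $\alpha=h^{1/2-\rho_z}$. To multiply a stored number $c$ by $g_j$ in the slot starting at $t_*$, apply

$$
\widehat d(t)=e_1^{\mathsf T}x_c+\alpha c\,\pi((t-t_*)/h)
$$

and store

$$
\widetilde c=-\frac1{\alpha h^j}\sum_{l=0}^j(-1)^{j-l}\binom jl v(t_*+lh). \tag{15}
$$

Outside the slots, apply $e_1^{\mathsf T}x_c$. At the end of the frame, add $Kh$ times the computed vector to $x_c$ and discard the other stored numbers.

**Step 3: error in one frame.** Write $\mathbf x=(x,x_c)$ and

$$
R=|\mathbf x(t_0)|+h^{-1/2}\|r\|_{L_2[t_0,t_0+Kh]}.
$$

All estimates below are uniform in $\theta$ as $h\downarrow0$. Suppose inductively that the previously stored numbers are $O(R)$. By superposition, (15) has four contributions.

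- The initial state and the held input produce a response whose $j$th derivative is $O(R)$. Its contribution is $O(R/\alpha)$.
- Expanding the matrix exponential and using the moments of $\pi$ shows that each finished probe leaves a state of size $O(\alpha h^{\rho_z+1}R)=O(h^{3/2}R)$. Its free response also contributes $O(R/\alpha)$.
- The reference within the frame changes $v$ by $O(h^{\kappa+\rho_r}R)$, by the Cauchy–Schwarz inequality. Its contribution is $O(h^{\kappa+\rho-j-1/2}R)$.
- The active probe produces $-\alpha c\sum_{l\ge1}g_l(t-t_*)^l/l!$ at the sampled times. Its contribution is $g_jc+O(hR)$.

Since $j\le m$ and $\rho_z\ge1$, it follows that $\widetilde c=g_jc+O(h^{1/2}R)$. This closes the induction. An active probe changes $z$ by $O(\alpha h^{\rho_z}R)=O(h^{1/2}R)$.

Compare this loop with the scheduled loop (12), (14), started from the same state and driven by the same reference. The scheduled state changes by $O(hR)$ during the frame, so holding $x_c$ and using an Euler update introduce errors $O(h^2R)$. Consequently, the two end states differ by $O(h^{3/2}R)$, and the two signals $z$ differ pointwise by $O(h^{1/2}R)$.

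**Step 4: stability and gain.** By the strict bounded-real lemma, the scheduled loop has a positive definite quadratic form $\mathcal V$ satisfying

$$
\dot{\mathcal V}+z^2-\overline\gamma^2r^2\le-c_1(|\mathbf x|^2+r^2).
$$

Strictness and compactness allow finitely many forms and one $c_1>0$ to cover $\Theta$. Integrate over a frame. For small $h$, the right side is at most $-2c_2hR^2$, with $c_2>0$ independent of $h$ and $\theta$. By Step 3, passing to the sampled loop changes the left side by $O(h^{3/2}R^2)$. Hence, for small $h$,

$$
\mathcal V(\mathbf x(t_0+Kh))-\mathcal V(\mathbf x(t_0))+\int_{t_0}^{t_0+Kh}(z^2-\overline\gamma^2r^2)\,dt\le-c_2hR^2.
$$

Taking $r=0$ gives exponential stability. Summing over frames from zero initial state gives $\|z\|^2\le(\overline\gamma^2-c_2)\|r\|^2$.

**Step 5: the kernel.** With input $v\equiv0$, all quantities (15) vanish. The frame map of the law is then $I+KhM(g,0)E_g$, which is Schur stable on $J$ for small $h$. This gives uniform exponential decay. With constant input $v$, the state $x_c=e_1v/(1+g)$ is an equilibrium at which all probes vanish. This gives the stated sum. ∎

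### 4.3 Storing coefficients in a small perturbation of the shape

Let $\mathcal W$ be the convolution algebra $L_1([0,\infty),(1+\sigma)\,d\sigma)$, with a unit adjoined when taking inverses. Shapes are identified with their impulse responses. For $q\in\mathcal W$, write

$$
q^{[g]}:=\frac q{1+gq},\qquad \mathsf t(\sigma;q):=\int_\sigma^\infty q(\sigma')\,d\sigma'.
$$

The *tail* $\mathsf t(\sigma;q)$ is the final value of the step response minus its value at time $\sigma$.

**Lemma 4 (Step-response interpolation).** *Let $\overline Q_0$ be fast-stable, and let $\Sigma\subset(0,\infty)$ be a finite union of increasing arithmetic progressions. Let $\Sigma_0\subset\Sigma$ be finite, and suppose that no point of $\Sigma_0$ has a rational ratio with another point of $\Sigma$. Prescribe continuous functions $f_\sigma:J\to\mathbb R$ for $\sigma\in\Sigma_0$, and put $f_\sigma=0$ otherwise. For every $\varepsilon>0$, there is a fast-stable shape $\overline Q$ with $\|\overline Q-\overline Q_0\|_\infty<\varepsilon$ and*

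$$
\sum_{\sigma\in\Sigma}\big|\mathsf t(\sigma;\overline Q^{[g]})-\mathsf t(\sigma;\overline Q_0^{[g]})-f_\sigma(g)\big|<\varepsilon\qquad(g\in J).
$$

*Proof.* The set $\Sigma\cap[0,\sigma]$ has $O(1+\sigma)$ elements, so taking tails is a bounded linear map from $\mathcal W$ to $\ell_1(\Sigma)$. Call $q$ *regular* if $1+gq$ is invertible for every $g\in J$. Regularity is an open condition, and $q^{[g]}$ depends continuously on a regular $q$, uniformly in $g$. The shape $\overline Q_0$ is regular.

**Step 1: one pulse.** Fix $\sigma_0\in\Sigma_0$ and $n\ge1$. Let $\varphi$ be real, continuous, and supported in $[-1,1]$, with

$$
\int\varphi=0,\qquad \|\varphi\|_1\le\min\Big\{\frac\varepsilon4,\frac1{2+2\max_J|g|}\Big\}.
$$

For $0<\lambda<\min\{1,\sigma_0/n\}$, put $\beta(\sigma)=\lambda^{-1}\varphi((\sigma-\sigma_0/n)/\lambda)$. Its convolution powers satisfy

$$
\|\beta^k\|_{\mathcal W}\le\|\varphi\|_1^k\,(1+k(\sigma_0+1)).
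$$

Thus $\beta^{[g]}=\sum_{k\ge1}(-g)^{k-1}\beta^k$ converges in $\mathcal W$, uniformly in $\lambda$ and $g$.

Let $\Omega_k(x)=\int_x^\infty\varphi^{*k}$. This function vanishes for $|x|\ge k$, and

$$
\mathsf t(\sigma;\beta^k)=\Omega_k\big((\sigma-k\sigma_0/n)/\lambda\big).
$$

The point $k\sigma_0/n$ belongs to the discrete set $\Sigma$ only for $k=n$. By dominated convergence, as $\lambda\downarrow0$,

$$
\mathsf t(\cdot;\beta^{[g]})\longrightarrow(-g)^{n-1}\Omega_n(0)\,\mathbf 1_{\{\sigma_0\}}\quad\text{in }\ell_1(\Sigma), \tag{16}
$$

uniformly in $g$.

The value $\Omega_n(0)$ can be any sufficiently small real number. Indeed, $\varphi^{*n}\ne0$ when $\varphi\ne0$, so a translation of $\varphi$ makes $\Omega_n(0)$ nonzero. An $L_1$-preserving dilation restores the support condition without changing this value. Reflection changes its sign, and scaling adjusts its size.

**Step 2: adding a pulse.** Let $q$ be regular. Since $\int\varphi=0$ and translation is continuous in $\mathcal W$, the convolution $q\beta$ tends to zero as $\lambda\downarrow0$. The identity

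$$
1+g(q+\beta)=(1+gq)(1+g\beta)-g^2q\beta
$$

shows that $q+\beta$ is regular for small $\lambda$, with uniformly bounded inverses. Moreover,

$$
(q+\beta)^{[g]}-q^{[g]}-\beta^{[g]}
=-\frac{gq\beta\,(2+gq+g\beta)}{(1+gq)(1+g\beta)(1+gq+g\beta)}\longrightarrow0
$$

in $\mathcal W$, uniformly in $g$. Adding the pulse therefore adds the limit in (16) to the tails, up to an arbitrarily small error. It leaves the DC gain unchanged.

It also preserves the inequality $\|q-\overline Q_0\|_\infty<\varepsilon/2$ for small $\lambda$. The transform of $q-\overline Q_0$ vanishes at infinite frequency, while that of $\beta$ is bounded by $\varepsilon/4$ and tends to zero uniformly on bounded frequency intervals.

**Step 3: completion.** Approximate each $f_\sigma$ by a polynomial, and split each monomial into finitely many sufficiently small equal parts. Starting from $\overline Q_0$, add one pulse for each part. This produces a regular $q$ with unit DC gain that satisfies both required estimates with $\varepsilon/2$.

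The functions $\sigma^ke^{-\sigma}$, $k\ge\nu$, span a dense subspace of $\mathcal W$. To see this, represent an annihilating functional by a function $f$ of at most linear growth. The Laplace transform of $\sigma^\nu f$ then has all derivatives zero at $1$, so $f=0$.

Approximate $q$ in this subspace, and rescale slightly to restore unit DC gain. The result is a shape, and its regularity implies fast stability. ∎

### 4.4 Main result

**Theorem 2 (Recovery limit under periodic modulation).** *Let Assumptions 1 and 2 hold. For every continuous $\overline\gamma>\gamma$ and every $\varepsilon>0$, there are a fast-stable shape $\overline Q$ and a smooth positive periodic function $\tau$, both independent of $\theta$, with the following properties.*

1. $\|\overline Q-\overline Q_0\|_\infty<\varepsilon$.
2. *The DOB with filter (1) is exponentially stable for every $\theta\in\Theta$.*
3. *Its recovery gain is below $\overline\gamma(\theta)$ for every $\theta\in\Theta$.*

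*Consequently,*

$$
\inf_{\mathcal Q}\sup_{\theta\in\Theta}\Gamma(\mathcal Q,\theta)=\gamma^\star, \tag{17}
$$

*whether the infimum ranges over these modulated filters or over all causal filters admissible for every $\theta$.*

*Proof.* Fix $h$, $K$, and the kernel of Lemma 3. Define

$$
f_{i,n}(g)=\sum_{l\ge n}k_{i,l}(g),\qquad\text{so that}\qquad f_{i,0}(g)=\frac1{1+g}.
$$

Let $0<\varepsilon_1<\varepsilon$. Choose a multiple $L\ge2$ of $K$ such that $\sum_{n\ge L}\max_{i,g}|f_{i,n}(g)|<\varepsilon_1$.

**Step 1: reading times.** Choose positive numbers $\ell_1,\ldots,\ell_L$, linearly independent over $\mathbb Q$, and extend them periodically. Put

$$
\sigma_{i,0}=0,\qquad \sigma_{i,n}=\ell_i+\ell_{i-1}+\cdots+\ell_{i-n+1},
$$

$$
\Sigma=\{\sigma_{i,n}:n\ge1\},\qquad \Sigma_0=\{\sigma_{i,n}:1\le n<L\}.
$$

The set $\Sigma$ is a finite union of arithmetic progressions. Each $\sigma_{i,n}$ determines its coefficient vector with respect to $\ell_1,\ldots,\ell_L$, and hence determines $n$.

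For $1\le n<L$, this vector is the indicator of a proper cyclic interval, which also determines $i$ modulo $L$. A point of $\Sigma$ with a proportional vector has a zero coefficient, so its vector is the same indicator. Thus $\Sigma_0$ satisfies the hypothesis of Lemma 4.

Multiply all $\ell_i$ by a common large factor so that

$$
\sum_{\sigma\in\Sigma}|\mathsf t(\sigma;\overline Q_0^{[g]})|<\varepsilon_1\qquad(g\in J).
$$

This is possible because these tails decay exponentially, uniformly on $J$. Apply Lemma 4 with tolerance $\varepsilon_1$ and data $f_{\sigma_{i,n}}=f_{i,n}$ on $\Sigma_0$. This defines $\overline Q$.

**Step 2: the limiting schedule.** Since $w=v-gC_Q\xi$ with $g=g_0(\theta)$, equation (1) becomes

$$
\tau\dot\xi=A_g\xi+B_Qv,\qquad A_g=A_Q-gB_QC_Q.
$$

The matrix $A_g$ is Hurwitz, and $(A_g,B_Q,C_Q)$ realizes $\overline Q^{[g]}$. The dependence on $g$ needed in Lemma 3 is therefore supplied by the loop itself.

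Suppose first that the filter advances instantaneously by $\ell_i$ units of its own time at $t=ih$, and is frozen between these instants:

$$
\xi_i=e^{A_g\ell_i}\xi_{i-1}+\int_0^{\ell_i}e^{A_g\sigma}B_Q\,d\sigma\;v(ih),\qquad
\widehat d=C_Q\xi_i\ \text{ on }[ih,(i+1)h). \tag{18}
$$

This law has the form (13), with kernel

$$
k'_{i,n}=\mathsf t(\sigma_{i,n};\overline Q^{[g]})-\mathsf t(\sigma_{i,n+1};\overline Q^{[g]}).
$$

Also, $k_{i,n}=f_{i,n}-f_{i,n+1}$ and $\mathsf t(0;\overline Q^{[g]})=f_{i,0}$. Step 1 gives

$$
\sum_{n\ge0}\max_i|k'_{i,n}-k_{i,n}|
\le2\sum_{n\ge1}\max_i\big|\mathsf t(\sigma_{i,n};\overline Q^{[g]})-f_{i,n}\big|
\le6\varepsilon_1.
$$

The two sampled laws therefore differ by at most $6\varepsilon_1$ in the induced $\ell_2$ norm.

In the loop of Lemma 3, add an $\ell_2$ sequence to the held values of $\widehat d$. The maps from this sequence and $r$ to $z$ and the samples of $v$ are bounded uniformly in $\theta$, by exponential stability and compactness. These bounds do not depend on $L$ or $\varepsilon_1$. For small $\varepsilon_1$, the small-gain theorem shows that (12), (18) has gain below $\overline\gamma(\theta)$, with a uniform margin.

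A nonzero initial state of (18) acts as an exponentially decaying added sequence. The same small-gain argument therefore makes the samples of $x$ square summable for every initial state when $r=0$. Since $A_g$ is Hurwitz, $(\xi_i)$ is square summable too. The finite-dimensional periodic loop (12), (18) is thus exponentially stable.

**Step 3: a smooth time constant.** Let $\varpi\ge0$ be smooth, supported in $(0,1)$, and of integral one. For $0<\lambda<h$, define

$$
\frac1{\tau(t)}=\lambda+\sum_{i\in\mathbb Z}\frac{\ell_i}{\lambda}\,\varpi\!\left(\frac{t-ih}{\lambda}\right).
$$

This time constant is smooth, positive, and $Lh$-periodic.

On one period, let $R$ be the norm of the initial state plus the $L_2$ norm of $r$. The integral of $1/\tau$ is bounded independently of $\lambda$, so Gronwall's inequality bounds the state by $O(R)$. On each interval $[ih,ih+\lambda]$, the state $x$ changes by $O(\sqrt\lambda R)$. Hence $\xi$ undergoes the update (18) up to $O(\sqrt\lambda R)$. Between these intervals, $\xi$ changes by $O(\lambda R)$.

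After the $L$ steps, the end state and the output $z$ differ from those of (12), (18) by $O(\sqrt\lambda R)$. Thus the four operators of the lifted system (Bamieh and Pearson, 1992) converge in norm, uniformly in $\theta$.

The limiting monodromy matrices form a compact set of Schur-stable matrices, so their resolvents are uniformly bounded on and outside the unit circle. For small $\lambda$, stability therefore persists, and the lifted transfer functions converge uniformly. This proves properties 1–3. Taking constant profiles decreasing to $\gamma^\star$ and applying Theorem 1 proves (17). ∎

**Corollary 1 (Arbitrary families with a fast prefilter).** *Let Assumption 1 hold, let $\gamma$ be computed with $F=1$, and let $\overline\gamma>\gamma$ be continuous. Put $n_F=2\deg(N_{\rm n}\chi)$. For every sufficiently small $\lambda_F$, some filter (1), with shape arbitrarily close to $\overline Q_0$ and smooth periodic $\tau$, exponentially stabilizes every plant and makes the gain from $r$ to $W(y-T_{\rm n}r)$ smaller than $\overline\gamma(\theta)$.*

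*Proof.* Upper semicontinuity gives $\overline\gamma-\gamma\ge2c$ for some $c>0$. Since $WT_{\rm n}$ is strictly proper, $\|WT_{\rm n}(F-1)\|_\infty<c$ for small $\lambda_F$. Inserting $F$ does not increase $\gamma$, because $|F|\le1$ and a feasible $\Phi$ in (6) can be replaced by $F\Phi$. Apply Proposition 1 and Theorem 2 with profile $\overline\gamma-c$, and use the triangle inequality. ∎

**Corollary 2 (Finite computation).** *Under Assumption 1, suppose that $\Theta$ is a box, $N$ and $D$ are affine in $\theta$, and all data are real algebraic. Then $\gamma^\star$ is real algebraic and is computable by real quantifier elimination.*

*Proof.* Distinguish the finitely many possible degrees and right-half-plane root counts of $N$ and $\Delta_P$, and introduce their roots as variables. The condition $\gamma_0(\theta)\le c$ asks for a stable rational $\Phi$ of degree at most $\deg N$ that satisfies finitely many interpolation equations and $|\Phi(\mathrm j\omega)|\le c$ for all $\omega$. This is a first-order formula over the reals, as is the condition at imaginary-axis zeros. Tarski–Seidenberg elimination computes the least $c$ that works for all $\theta$. ∎

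### 4.5 Sharpness of the separation order

**Proposition 2 (One more Markov parameter is insufficient).** *For every $\rho\ge1$, there is a two-plant problem satisfying Assumption 1, (S2), and (S3), whose plants are distinguished by $g_{m+1}$, for which $\gamma^\star\le3/4$. Nevertheless, every causal filter admissible for both plants has worst-case recovery gain at least $1$.*

*Proof.* Put $H=(1+\lambda s)^{\rho-1}$, $N_2=(s-1)H$, and $N_1=N_2+3/2$. For small $\lambda>0$, $N_1$ is Hurwitz: one root tends to $-1/2$, and the others are asymptotic to $-1/\lambda$. Take

$$
P_i=\frac{N_i}{(s+1)(N_i-1)},\qquad P_{\rm n}=\frac1{s+1},\qquad C=F=1,\qquad W=\frac{3(s+2)}{2(s+1)H}.
$$

Then $\Delta_P=s+1$ for both plants, and

$$
T=V=\frac3{2(s+1)H},\qquad G_i=\frac{s+1}{(s+2)N_i-(s+1)}.
$$

Thus $\kappa=\rho$, and $G_1-G_2$ has relative degree $2\rho=m+1$. The known-plant levels are $0$ and $T(1)\le3/4$.

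Equation (8) reads $N_i(s+2)w=(s+1)(r_i+e)$. A solution $(w,\widehat d)$ of either loop therefore solves the other when

$$
r_1-r_2=\frac32\,\frac{s+2}{s+1}\,w. \tag{19}
$$

The two loops then have the same $z=Te$, and

$$
Ur_2=\frac{s-1}{s+1}r_1-z,\qquad U:=\frac{N_1}{(s+1)H}. \tag{20}
$$

Both $U$ and $U^{-1}$ are stable and proper.

Drive loop 1 by $r_1=e^t$ on $[0,t_0]$, and define $r_2$ there by (19). Continue $r_2$ so that $Ur_2=0$ after $t_0$, which gives $r_2\in L_2$. Continue $(w,\widehat d)$ as the response of loop 2, and continue $r_1$ by (19). Admissibility for plant 2 gives $r_1\in L_2$. By uniqueness, $(w,\widehat d)$ is also the response of loop 1 to $r_1$.

The signal $\frac{s-1}{s+1}r_1$ equals $e^{-t}$ before $t_0$ and, by (20), equals $z$ afterward. The all-pass factor preserves energy, so

$$
\|r_1\|^2\le\tfrac12+\Gamma(\mathcal Q,\theta_1)^2\|r_1\|^2.
$$

Letting $t_0\to\infty$ gives $\Gamma(\mathcal Q,\theta_1)\ge1$. ∎

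## 5. Case studies: constant and periodic time constants

Both examples have $W=F=1$ and $D=D_{\rm n}$. Put $\Lambda=P/P_{\rm n}-1$ and $S_{\rm n}=1-T_{\rm n}$. By (2), a stable time-invariant filter $Q$ stabilizes the loop exactly when

$$
\mathcal D:=1+\Lambda(T_{\rm n}+S_{\rm n}Q)
$$

has no closed-right-half-plane zero. Its recovery channel is $T_{\rm n}S_{\rm n}\Lambda(1-Q)/\mathcal D$.

### 5.1 The family of Kim and Chen

The data are

$$
P_\beta=\frac{s^2+\beta s+5}{(s+1)^3},\quad \beta\in[-\tfrac15,2],\qquad P_{\rm n}=P_1,\qquad C=\frac1{s+1},\qquad \overline Q_0=\frac{3s+1}{s^2+8s+1}.
$$

The optimal worst-case norm for a constant time constant is $\gamma_{\rm c}\approx2.29975$ (Kim and Chen, 2026, Theorem 4). Assumption 1 holds, and Proposition 1 gives Assumption 2 without a prefilter.

**Proposition 3 (Exact level).** *For this family, the infimum (17) is*

$$
\gamma^\star=\frac{615+\sqrt{3609607725}}{802051}\approx0.075675.
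$$

*Proof.* Here $\Delta_P=(\beta-1)s(s+1)^3$, so $\mathcal A=1$ and $T_{\rm o}=T_{\rm n}$. For $\beta>0$, the level is zero. Otherwise put $x=-\beta\in[0,1/5]$, and let $s_1$ be a root of $s^2-xs+5$. Reduction of $\chi_{\rm n}=s^4+4s^3+7s^2+5s+6$ gives

$$
t_1=T_{\rm n}(s_1)=-\frac{(1+x)s_1}{a_1s_1+a_0},\qquad a_1=15+3x-4x^2-x^3,\qquad a_0=4+20x+5x^2.
$$

Also,

$$
\Pi(x):=|a_1s_1+a_0|^2=1141+670x+197x^2+49x^3+6x^4.
$$

For a conjugate pair of nodes, (7) reduces to

$$
c^2-|t_1|^2\ge2c\,|\operatorname{Im}t_1|\,\frac{\operatorname{Re}s_1}{|\operatorname{Im}s_1|}.
$$

Hence $\gamma$ is the positive root of

$$
c^2-\frac{x(1+x)a_0}{\Pi}\,c-\frac{5(1+x)^2}{\Pi}=0.
$$

At $x=0$, this formula also gives the imaginary-axis level $|t_1|$.

On $[0,1/5]$, one has $\Pi'/\Pi<1$, so both fractions increase with $x$. The maximum is therefore at $x=1/5$, where the equation becomes $802051c^2-1230c-4500=0$. ∎

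The next result shows that a small change of shape alone cannot account for this thirtyfold reduction.

**Proposition 4 (Nearby shapes with constant time constants).** *For every $c<\gamma_{\rm c}$, no shape sufficiently close to $\overline Q_0$ in $H_\infty$ achieves robust stability and worst-case norm at most $c$ for this family with a constant time constant.*

*Proof.* Otherwise, take such designs with $\overline Q_k\to\overline Q_0$ and $\tau_k\to\tau_\infty\in[0,\infty]$. By Hurwitz's theorem, the limit of $\mathcal D$ has no open-right-half-plane zero for any $\beta$.

If $\tau_\infty=0$, this limit is $P_\beta/P_{\rm n}$. If $\tau_\infty=\infty$, it is $\chi/\chi_{\rm n}$, with $\chi=s^4+4s^3+7s^2+(4+\beta)s+6$. Both have open-right-half-plane zeros at $\beta=-1/5$, the latter by the Routh test. Thus $0<\tau_\infty<\infty$.

For $Q=\overline Q_0(\tau_\infty s)$, the inequality $|T_{\rm n}S_{\rm n}\Lambda(1-Q)|\le c|\mathcal D|$ persists on the imaginary axis. Its left side is nonzero unless $\omega=0$ or $\beta=1$, and in those cases $\mathcal D=1$. Hence $\tau_\infty$ is robustly stabilizing for $\overline Q_0$ with norm at most $c$. This contradicts the optimality of $\gamma_{\rm c}$. ∎

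### 5.2 A family with no time-invariant solution

**Proposition 5 (Necessity of time variation among linear filters).** *Let*

$$
P_\beta=\frac{(s+1)^2-\beta(s-1)}{(s-2)(s+2)^2},\quad \beta\in[0,7],\qquad P_{\rm n}=P_0,\qquad C=10.
$$

*Theorem 2 applies with any prescribed shape, but no proper real-rational filter stabilizes the whole family.*

*Proof.* The polynomial $\chi_{\rm n}=s^3+12s^2+16s+2$ is Hurwitz, and the plant numerators do not vanish at $0$ or $\pm2$. Assumption 1 and Proposition 1 therefore apply.

The obstruction is the slit-domain argument of Khargonekar and Tannenbaum (1985). A filter that stabilizes the nominal loop must itself be stable, so

$$
\Xi=\frac{s-1}{(s+1)^2}(T_{\rm n}+S_{\rm n}Q)
$$

is holomorphic in the right half-plane. Since $\mathcal D=1-\beta\Xi$, robust stability makes $\Xi$ omit $[1/7,\infty)$. Hence $\operatorname{Re}\sqrt{1-7\Xi}$ is positive and harmonic.

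Now $\Xi(1)=0$ and $\Xi(2)=1/9$, so this harmonic function takes the values $1$ and $\sqrt2/3$ at $s=1$ and $s=2$. Harnack's inequality requires the second value to be at least $1/2$, a contradiction. ∎

## 6. Discussion

### 6.1 What determines the recovery limit

Under separation, ignorance of $\theta$ does not increase the infimum of the recovery error. The remaining limitation is the interpolation problem (6), together with the imaginary-axis zeros. For a plant whose only closed-right-half-plane zero is a simple zero $s_1>0$, the level is

$$
\gamma(\theta)=|T_{\rm o}(s_1)|/|\mathcal A(s_1)|.
$$

The mismatch zeros in $\mathcal A$ appear because a reference aligned with such a zero produces no residual, so the filter cannot react to it.

### 6.2 Scope of the construction

Theorem 2 concerns achievable performance in one channel, for constant parameters and exact finite-dimensional models. It gives no bound on filter order, on the range of $\tau(t)$, on control peaks, or on noise amplification. The probes have amplitude proportional to $h^{1/2-\rho_z}$, and the design relies on high-frequency model accuracy.

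The change of shape is small in $H_\infty$, but its impulse response may be large in $L_1$. No claim is made that the unperturbed shape $\overline Q_0$ suffices. When separation fails and no prefilter is allowed, Proposition 2 shows that the minimax value can exceed $\gamma^\star$. Its value in that case is not determined here.

## 7. Conclusion

For compact SISO families satisfying the standing and separation conditions, the best worst-case recovery gain over all admissible causal $Q$-filters equals the largest known-plant Nevanlinna–Pick level. A conventional DOB approaches this level through a periodic time constant and an arbitrarily small $H_\infty$ change of shape. For affine boxes with algebraic data, the level is algebraic and finitely computable. In the case study of Kim and Chen, it is approximately $0.075675$.
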